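# Near-Optimal Reinforcement Learning in Factored MDPs with Unknown Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a factored Markov decision process (FMDP), each component of the next state depends on only $m$ of the $n$ state and action components. When these scopes are known, the regret is bounded by a fixed polynomial in $n$ for every fixed $m$. Rosenberg and Mansour asked whether unknown scopes increase the optimal regret. Their algorithm pays a factor $\binom nm$ for learning them. We show that unknown scopes do increase the optimal regret, and that the price is essentially the square root of this factor. Let each component take at most $W$ values, and let $V=\sum_{k\le m}\binom nk(W-1)^k$. For bias span $D$ and $T\ge DV$ rounds, we prove a lower bound $\Omega(\sqrt{DVT})$ and an upper bound $\tilde O(\sqrt{nW\cdot DVT})$. For communicating FMDPs, the regret passes through four regimes as $T$ grows: linear, constant, $T^{2/3}$, and $\sqrt T$. A parity construction further shows that exploratory data remove the hardness when their marginals of order $2m$ are uniform, whereas order $2m-1$ does not suffice.

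**Index Terms:** Factored MDPs, structure learning, reinforcement learning (RL), regret bounds, information-theoretic lower bounds.

## I. Introduction

We study RL in systems whose state is a long vector and whose dynamics are local. The load of a wireless link depends on a few interfering links, and the health of a server depends on a few other servers. FMDPs [3] model such systems by giving each state component a *scope*, the small set of components that determines its next value.

With known scopes, regret $\tilde O(dDW^{(m+1)/2}\sqrt T)$ is attainable, where $d$ is the number of state components and $D$ is the diameter [2], [5]. With unknown scopes, Rosenberg and Mansour [2] obtained
$$\tilde O\Big(\tbinom nm\,dDW^{m+1/2}\sqrt T\Big).\tag{1}$$
Their lower bound holds already for known scopes. They left open whether unknown structure makes the optimal regret any larger [2, Sec. 6]. The answer is not evident, because a scope is described by only $m\log_2 n$ bits and the learner sees the whole state.

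Our lower bound resembles a hardness result of Shi, Liang, and Shroff [1] for partially observable RL. Their learner can *read* only a few coordinates of a vector state in each step. Their instance makes every partial view uninformative, so learning becomes a search through exponentially many candidates. In our instance, the budget is on *writing*. Our learner sees everything, but local dynamics allow it to excite only $m$ coordinates at a time. The unknown scope becomes the key of a lock, and a partly correct key looks exactly like a wrong one.

### A. Contributions

We address the following question: *How much regret does it cost to learn the structure of an FMDP?*

*(1) Hardness of unknown structure.* Theorem 1 gives lower bounds that scale as $\sqrt{\binom nm T}$ under bounded span and, for large $T$, as $\sqrt{\binom n{m-1}T}$ in the communicating setting of [2]. This answers the question of [2] affirmatively. Theorem 2 uses the parity mask of [1] to determine the order of exploratory coverage that removes the hardness.

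*(2) Subclass 1: bounded span.* Theorem 3 gives regret $\tilde O(\sqrt{nW\cdot DVT})$. Since $V\le\binom nmW^m$, the factor $\binom nmW^mD$ in (1) is replaced by at most its square root. The bound is within $\tilde O(\sqrt{nW})$ of the lower bound for every $T$.

*(3) Subclass 2: bounded diameter.* Theorem 4 shows that, in communicating FMDPs, the cost of structure learning can be made additive if one accepts a $T^{2/3}$ rate. Theorem 1 contains the corresponding lower bound.

These results concern statistical complexity. Unlike the algorithm of [2], ours are not claimed to be oracle-efficient.

### B. Related Work on Factored MDPs

*Known structure.* Sample-efficient learning goes back to [3]. Regret bounds appear in [4], [5], and sharper episodic upper and lower bounds in [6], [7].

*Unknown structure.* Sample complexity bounds appear in [8]–[11], and a Bayesian regret bound in [12]. The worst-case regret bound that we improve is (1). The closest precursor of our confidence procedure is the adaptive $k$-meteorologists method of Diuk, Li, and Leffler [9], which trains one predictor per scope and tests predictors where they disagree. We add a zero-sum betting test, run it at all accuracy levels, and count unexplored rounds by a rank argument. The diameter is used in [11] to reach chosen configurations for structure testing.

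*Tools.* Combination locks are a standard source of lower bounds [17]. We also use the two-state gadget of [13], span-constrained optimism [14], a total-variance argument in the style of [15], and the scan chain from circuit testing. A $T^{2/3}$ rate caused by informative but costly actions occurs in sparse linear bandits [16].

## II. Problem Formulation

We first describe the model, which is that of [2], and then the performance metric.

### A. Factored MDP

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$, where $\mathcal X_j=\{0,\dots,|\mathcal X_j|-1\}$, $|\mathcal X_j|\le W$, and $W\ge2$. The first $d$ factors form the state and the others form the action. For $Z\subseteq[n]$, write $x[Z]$ for the restriction of $x$ to $Z$. Round $t$ proceeds as follows.

- **Step 1 (Action):** The learner observes $s_t$ and chooses $a_t$. Let $x_t=(s_t,a_t)$.
- **Step 2 (Reward):** It observes $\ell$ reward components in $[0,1]$ and earns their average. The mean of component $j$ depends only on $x_t[Z_{d+j}]$.
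- **Step 3 (Transition):** The factors of $s_{t+1}$ are drawn independently, with factor $i$ drawn from $P_i(\cdot\mid x_t[Z_i])$.

We call the next-state factors and the reward components the *outputs*. There are $q=d+\ell$ of them. By randomized rounding, the learner may treat each reward component as a bit with the same mean. Thus every output $i\in[q]$ has a law $P_i(\cdot\mid x[Z_i])$ on at most $W$ symbols. The mean reward is denoted by $r(x)$.

### B. Unknown Structure

Each scope $Z_i$ has size $m$, after padding if necessary. The learner knows the factor sizes and $d,\ell,m,D,T$. It knows neither the scopes nor the laws $P_i$.

A *cell* is a set $\{x:x[Z]=u\}$ with $|Z|=m$. Define
$$N=\binom nm,\qquad V_k=\sum_{j=0}^k\binom nj(W-1)^j,\qquad V=V_m\ge N.$$

### C. Performance Metric

Fix $D\ge1$ and $T\ge2$. We consider two subclasses.

**Subclass 1 (Bounded span).** There are $g^*\in[0,1]$ and a function $h^*$ with values in $[0,D]$ such that, for all $s$,
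$$g^*+h^*(s)=\max_a\Big\{r(s,a)+\sum\nolimits_{s'}P(s'\mid s,a)h^*(s')\Big\}.\tag{2}$$

**Subclass 2 (Bounded diameter).** Every state of the product space can be reached from every other state in expected time at most $D$, under some policy.

Subclass 2 is contained in Subclass 1 [13], [14]. The regret is
$$\mathrm{Reg}(T)=Tg^*-\mathbb E\sum\nolimits_{t=1}^Tr(x_t).$$
Let $R_1(T)$ and $R_2(T)$ be the minimax regrets of the two subclasses, in the worst case over initial states, factor sizes at most $W$, and $d,\ell\le n$. The letters $c$ and $C$ denote positive absolute constants, and $\tilde O$ hides powers of $\log(qVT)$.

## III. Fundamental Hardness Without Knowledge of the Structure

This section shows that unknown scopes cost a power of $n$ whose exponent grows with $m$.

**Theorem 1 (Hardness of unknown structure).** *Let $W\ge2$, $m\ge6$, $n\ge Cm^2$, and $D\ge Cn$. Then*
$$R_1(T)\ge c\min\big\{T,\sqrt{DVT}\big\},\tag{3}$$
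$$R_2(T)\ge c\min\Big\{T,\ \sqrt{DV_{m-1}T},\ DV_{m-1}+\Big(\frac{D^2(W-1)^{m-1}}{n}\Big)^{1/3}T^{2/3}\Big\}.\tag{4}$$
*The hard instances have one reward component and $4W$ actions.*

For example, take binary factors, fixed $m$, $D=\Theta(n)$, and large $T$. In Subclass 2, known structure permits regret $\tilde O(n^2\sqrt T)$, whereas unknown structure forces $\Omega(n^{m/2}\sqrt T)$.

One might hope to avoid this bound with exploratory data in which all small groups of factors vary freely. We say that the learner has *coverage of order $k$* if it is told the exact joint law of $x\sim\mu$ and the resulting outputs, for some $\mu$ under which every $k$ factors are jointly uniform.

**Theorem 2 (The coverage threshold is $2m$).** *Let $W=2$, let $m,n,D$ be as in Theorem 1, and let $1\le k\le m$. There is a distribution $\mu$ giving coverage of order $2k-1$ for which every learner, on some instance of Subclass 1, has*
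$$\mathrm{Reg}(T)\ge c\min\Big\{T,\sqrt{DT\tbinom{\lfloor n/(2k)\rfloor}{\lfloor m/k\rfloor}}\Big\}.$$
*In contrast, any coverage of order $2m$ determines the transition kernel and mean rewards, and so permits regret at most $D$.*

*Proof sketch.* The state contains a register that the learner fills one symbol at a time. A second register limits the number of nonzero symbols. A rare reward event becomes slightly more likely when the first register matches a hidden pattern on a hidden scope. Each round therefore tests only one of about $V$ candidates.

For Subclass 2, all states must be reachable. We add a door behind which the registers can be set freely. Each use of the door forfeits reward of order $D$, which yields the $T^{2/3}$ term. If the door opens only after the pattern has been found, we obtain the term $DV_{m-1}$.

For Theorem 2, each bit of the pattern is replaced by the parity of a block of $k$ bits, and $\mu$ gives all blocks the same parity. Appendix A contains the complete proofs. ∎

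## IV. Near-Optimal Learning under Bounded Span

We next match (3) up to a factor that involves $m$ only through logarithmic terms.

### A. Optimistic Learning with Scope Duels

For distributions $p,p'$ on a finite alphabet, define
$$\rho(p,p')=\max_v\big|\sqrt{p(v)}-\sqrt{p'(v)}\big|.$$
Let $J=\lceil\log_4T\rceil$ and $L=\lceil\ln(3qJW^{m+1}T)\rceil$. Level $j\in[J]$ has accuracy $\epsilon_j=2^{-j}$ and sample size $k_j=4^jL$. Time is divided into epochs.

*a) Frozen estimates.* The level-$j$ estimate of output $i$ on a cell is its empirical law over the first $k_j$ visits to that cell. A cell is *$j$-ready* if it had at least $k_j$ visits when the current epoch began. A round is *$j$-covered* if all $N$ cells containing $x_t$ are $j$-ready.

*b) Plausible models.* Each output $i$ has a set $\mathcal Z_i$ of surviving scopes, initially all $N$ of them. An FMDP is *plausible* if, for every output $i$, the following hold:

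- its scope belongs to $\mathcal Z_i$;
- for every $j$ and every $j$-ready cell of that scope, its law is within $\rho$-distance $\epsilon_j$ of the level-$j$ estimate.

*c) Duels.* Each triple $(i,j,Z)$ has an account with initial balance $L$. Consider a $j$-covered round and an output $i$. Suppose that the level-$j$ estimates at $x_t$ of two survivors $Z^+,Z^-$ assign probabilities $p^+,p^-$ to some symbol, with
$$\sqrt{p^+}-\sqrt{p^-}>4\epsilon_j.$$
Select one such pair and symbol before seeing the output. Let $\theta=(\sqrt{p^+}+\sqrt{p^-})/2$, and let $Y$ indicate that the symbol occurs. Then $Z^-$ pays $Z^+$ the signed amount
$$\xi=\frac{\epsilon_j}{\theta}\,(Y-\theta^2),$$
and each of them also pays a fee $\epsilon_j^2$. A scope is removed from $\mathcal Z_i$ as soon as one of its accounts for output $i$ is nonpositive.

**Algorithm 1 (Optimistic Learning with Scope Duels).**

1. At the start of an epoch, choose a plausible model in Subclass 1 whose gain is within $1/T$ of the supremum over such models. If none exists, act arbitrarily.
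2. In each round, act greedily for that model's solution of (2), and hold the duels.
3. End the epoch when a scope is removed or when, for some $j$, the epoch contains $k_j$ rounds that are not $j$-covered.

### B. Theoretical Results

**Theorem 3 (Regret upper bound).** *On every instance of Subclass 1, Algorithm 1 satisfies*
$$\mathrm{Reg}(T)\le C\sqrt{qW\cdot DVT\cdot LJ}.$$

*Proof sketch.* The indicators of all cells span a space of dimension at most $V$. This implies that only $O(k_jV)$ rounds are not $j$-covered. Payments in duels cancel, so the fees limit the number of duels to $k_jN$ per output and level. The true scopes survive with high probability. In every other round, the chosen model is accurate to $O(\epsilon_j)$. Its total squared error is therefore $\tilde O(V)$ per output, and a variance argument turns this into the regret bound. See Appendix B. ∎

## V. Additive Cost of Structure under Bounded Diameter

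In Subclass 2, a learner that knows how to navigate can visit uniformly random states. Navigation needs only a coarse model, and uniform samples test all scopes at once.

### A. Navigate, Sample, and Commit

Let $L'=\lceil\ln(3qNW^{m+1}T)\rceil$, and set
$$\eta=\Big(\frac{D^2dW^{m+1}L'}{T}\Big)^{1/3},\qquad \epsilon=\frac{\eta}{\sqrt{DdW}},\qquad M=\Big\lceil\frac{8W^mL'}{\epsilon^2}\Big\rceil.$$

**Algorithm 2 (Navigate, Sample, and Commit).**

1. Run the estimates, duels, and epochs of Sec. IV-A. In each epoch, use any plausible model in Subclass 2.
2. Repeat $M$ times: draw a uniform target $(s,a)\in\mathcal X$, follow the current model's shortest-path policy until $s$ is reached, play $a$, and record the outputs.
3. Call a model *consistent* if, for every output and cell, its law averaged uniformly over the cell is within $\rho$-distance $\epsilon$ of the empirical law of the records in that cell.
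4. Choose a consistent model in Subclass 2 whose gain is within $1/T$ of the supremum. Act greedily for its solution of (2) in all remaining rounds.

If a required model does not exist, the algorithm acts arbitrarily.

### B. Theoretical Results

**Theorem 4 (Additive cost of structure).** *On every instance of Subclass 2, Algorithm 2 satisfies*
$$\mathrm{Reg}(T)\le C\,qW\cdot DV\cdot LJ+C\big(D^2dW^{m+1}L'\big)^{1/3}T^{2/3}.$$

*Proof sketch.* Reaching all targets takes $\tilde O(DM+qWDV)$ rounds in expectation. Under the uniform distribution, two laws with scopes of size $m$ are close everywhere once their cell averages are close. Hence every consistent model is uniformly accurate. See Appendix C. ∎

## VI. Comparison Between Subclasses

Assume the conditions of Theorem 1. For Subclass 1, the minimax regret is $\min\{T,\sqrt{DVT}\}$ up to a factor $\tilde O(\sqrt{nW})$.

For Subclass 2, suppose also that $m\le4(W-1)\ln(nW)$, so that $(W/(W-1))^m\le(nW)^4$. Since $V\le2nWV_{m-1}$, Theorems 1, 3, and 4 show that $R_2(T)$ equals
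$$\min\big\{T,\ \sqrt{DVT},\ DV+(D^2W^m)^{1/3}T^{2/3}\big\}$$
up to a factor $\tilde O((nW)^2)$. When $V\ge DW^m$, this expression has four regimes.

| Range of $T$ | Rate |
|---|---|
| up to $DV$ | $T$ |
| from $DV$ to $\sqrt{DV^3/W^m}$ | $DV$ |
| from $\sqrt{DV^3/W^m}$ to $V^3/(DW^{2m})$ | $(D^2W^m)^{1/3}T^{2/3}$ |
| beyond $V^3/(DW^{2m})$ | $\sqrt{DVT}$ |

Thus reachability of all states helps at intermediate horizons. It does not remove the factor $n^{m/2-O(1)}$ from the coefficient of $\sqrt T$.

## VII. Conclusions and Future Work

Unknown structure increases the optimal regret of FMDPs. For fixed $m$ and $W$, the coefficient of $\sqrt{DT}$ is $n^{m/2+O(1)}$, where the $O(1)$ term is bounded independently of $m$.

Three questions remain. The first is to close the polynomial gaps stated in Sec. VI. The second is to extend the lower bounds to $m<6$ and to $D=o(n)$. The third is whether our rates can be attained efficiently with a planning oracle.

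## Appendix A. Proofs of Theorems 1 and 2

### Step 1: A family of locks

Fix a budget $1\le\beta\le m$ and let $\nu=n-\beta-7$. Call $y\in\{0,\dots,W-1\}^\nu$ *sparse* if it has at most $\beta$ nonzero entries.

We use $K\ge96$ keys $\alpha$, each with a trigger function $I_\alpha(y)\in\{0,1\}$. We require that every key is triggered by some sparse vector, and that no sparse vector triggers two keys.

The state consists of:

- a data register $y\in\{0,\dots,W-1\}^\nu$;
- a budget register $b\in\{0,1\}^\beta$;
- a reset bit $e$, a token bit $v$, a memory bit $z$, and a door bit $o$.

The action consists of a symbol $\sigma\in\{0,\dots,W-1\}$ and two bits $\chi,\omega$. There are $n$ factors in total. Put $w=\max(v,z)$. The reward is $(1-o)w$. Initially $b$ is all ones and all other state factors are zero.

The parameters are $0<\delta\le1/(8n)$, $p\in\{0,\delta\}$, and $\epsilon\in[0,\delta]$. Primes denote next values.

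*Closed door ($o=0$).* If $e=1$, then $y'=0$ and $b'$ is all ones. If $e=0$, then
$$y'=\begin{cases}(\sigma b_1,y_1,\dots,y_{\nu-1}),&\chi=1,\\ y,&\chi=0,\end{cases}\qquad b'=\begin{cases}(b_2,\dots,b_\beta,0),&\sigma\ne0,\\ b,&\sigma=0.\end{cases}$$
For either value of $e$,
$$e'\sim\mathrm{Ber}\big(\tfrac1{8n}\big),\quad v'\sim\mathrm{Ber}\big(p+\epsilon I_\alpha(y)\big),\quad z'\sim\mathrm{Ber}\big((1-\delta)w\big),\quad o'=\omega w.$$

*Open door ($o=1$).* The string $(y_1,\dots,y_\nu,b_\beta,\dots,b_1)$ shifts one place to the right, with $y_1'=\sigma$ and $b_\beta'=\min(1,y_\nu)$. The bits $e',v',z'$ are independent $\mathrm{Ber}(1/4)$, and $o'=\omega$.

We call this the *door version*. In the *sealed version*, $o'=0$ always, and the reward and all other factors behave as if $o=0$.

Every output other than $v'$ depends on at most six factors. The output $v'$ depends on the arguments of $I_\alpha$ and, in the door version, on $o$.

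Call a state *clean* if $y$ and $b$ together have at most $\beta$ nonzero entries. The initial state is clean. With the door closed, cleanliness is preserved by every action and restored by every reset. A clean state triggers at most one key.

The *key policy* keeps the door closed. After each reset, it shifts in a sparse vector that triggers $\alpha$ and then holds it. The first reset takes $O(n)$ rounds in expectation, and each reset spoils at most $\nu$ rounds. Hence, from any closed state,
$$\mathbb E\,\#\{t\le H:I_\alpha(y_t)=0\}\le H/8+O(n).\tag{5}$$

### Step 2: Span and diameter

*Sealed version.* Run two copies from different states, with the same actions and the same random coins. The reset bits agree after one round. The registers agree after the next reset, and the tokens agree one round later. The memory bits then agree as soon as the coin of bias $1-\delta$ fails.

The copies therefore merge in expected time at most $8n+1/\delta+3\le3/\delta$. Either copy can imitate an optimal policy of the other, so the optimal discounted values have span at most $3/\delta$ for every discount factor. Letting the discount factor tend to one along a subsequence gives a solution of (2) with span at most $3/\delta$.

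*Door version with $p+\epsilon\ge\delta$.* Fix a target state. If the door is closed, follow the key policy. The registers then evolve independently of the token coins. By (5) and Markov's inequality, $w=1$ occurs within $O(1/\delta)$ rounds with constant probability, and the door can be opened.

With the door open, shift in the target's registers. In the last of these rounds, set $\omega$ to the target's door bit. The three random bits match the target with probability at least $4^{-3}$. Repeating the attempt shows that the diameter is at most $C_0/\delta$ for an absolute constant $C_0\ge3$.

We set $\delta=C_0/D$. The assumption $D\ge Cn$ ensures $\delta\le1/(8n)$.

### Step 3: A regret inequality

Let $\kappa=\delta+p(1-\delta)\in[\delta,2\delta]$ and $g_0=p/\kappa\le5/8$. In a round in which the door is closed and stays closed,
$$\mathbb E[w'-w\mid x]=p-\kappa w+\epsilon I_\alpha(y)\big(1-(1-\delta)w\big).\tag{6}$$
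The last term is at least $\epsilon(I_\alpha(y)-w)$. Averaging (6) along the key policy and using (5), its gain $\bar g$ satisfies $0\ge p-\kappa\bar g+\epsilon(7/8-\bar g)$. Thus
$$g^*-g_0\ge\frac{\epsilon(7/8-g_0)}{\kappa+\epsilon}\ge\frac{\epsilon}{12\delta}.\tag{7}$$

Now fix a learner. Let $T_\alpha$ count the closed rounds with $I_\alpha(y)=1$, and let $G$ count the openings of the door. The potential $\phi=(1-o)w+o/2$ satisfies
$$\mathbb E[\phi'-\phi\mid x]\le p-\kappa r(x)+\epsilon(1-o)I_\alpha(y)-\tfrac14\mathbf 1\{\text{the door is opened}\}.$$
There are three cases to check.

- If the door stays closed, the inequality follows from (6).
- If the door is opened, the left side is $-1/2$, and $\kappa\le1/4$.
- If the door is already open, then $r(x)=0$, $\phi=1/2$, and $\mathbb E[\phi'\mid x]\in\{1/2,7/16\}$.

The potential starts at zero and is nonnegative. Summing over rounds and using (7) gives
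$$\mathrm{Reg}(T)\ge\frac\epsilon\delta\Big(\frac T{12}-\mathbb ET_\alpha\Big)+\frac{\mathbb EG}{8\delta}.\tag{8}$$

### Step 4: Searching for the key

Take $p=\delta$. Write $\mathbb E_\alpha$ for expectation under key $\alpha$, and $\mathbb E_0$ for expectation under the null instance with $\epsilon=0$. Suppose that $\bar T>0$ satisfies
$$\frac1K\sum_\alpha\mathbb E_0T_\alpha\le\bar T\le\frac T{48}.$$
Choose $\epsilon=\min\{\delta,\sqrt{\delta/\bar T}/48\}$. We have $\mathrm{kl}(\delta\|\delta+\epsilon)\le2\epsilon^2/\delta$. The chain rule and Pinsker's inequality therefore give
$$\mathbb E_\alpha T_\alpha\le\mathbb E_0T_\alpha+T\sqrt{\epsilon^2\,\mathbb E_0T_\alpha/\delta}.$$
By Jensen's inequality, the average of the right side over $\alpha$ is at most $T/24$. By (8), some key has
$$\mathrm{Reg}(T)\ge cT\min\{1,(\delta\bar T)^{-1/2}\}.\tag{9}$$
In the sealed version, every visited state is clean. We may then take $\bar T=T/K$, which gives
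$$\mathrm{Reg}(T)\ge c\min\{T,\sqrt{DKT}\}.\tag{10}$$

### Step 5: Proof of Theorem 1

Let the keys be the pairs $\alpha=(Z,u)$, where $Z\subseteq[\nu]$ has size $\beta$ and $u\in\{1,\dots,W-1\}^Z$. Set $I_\alpha(y)=\mathbf 1\{y[Z]=u\}$. These triggers meet the requirements of Step 1, and $K=\binom\nu\beta U$ with $U=(W-1)^\beta$.

For $n\ge5m^2$, we have $V_\beta\le2\binom n\beta U$ and
$$\binom\nu\beta\Big/\binom n\beta\ge1-\frac{m(m+7)}{n-m}\ge\frac12.$$
Hence $K\ge V_\beta/4$. Applying (10) with $\beta=m$ proves (3).

For (4), use the door version with $\beta=m-1$, so that $v'$ has a scope of size $m$. Let $R$ be the learner's worst-case regret on Subclass 2. We prove two bounds on $R$.

*First bound.* Take $p=\delta$. The null instance belongs to Subclass 2, so (8) gives $\mathbb E_0G\le8\delta R$.

Each closing of the door is followed, in expectation, by at most $8n+1\le9n$ closed rounds that are not clean, up to the next opening. Every vector $y$ triggers at most a fraction $1/U$ of the keys. Consequently,
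$$\frac1K\sum_\alpha\mathbb E_0T_\alpha\le\bar T:=\frac TK+\frac{72\,n\delta R}{U}.$$
If $\bar T>T/48$, then $R\ge cT$, because $K\ge96$ and $n\delta\le1/8$. Otherwise (9) applies. Considering which of the two terms of $\bar T$ is larger, we obtain in all cases
$$R\ge c\min\big\{T,\ \sqrt{DKT},\ (D^2U/n)^{1/3}T^{2/3}\big\}.\tag{11}$$

*Second bound.* Take $p=0$ and $\epsilon=\delta$, so that $g^*\ge1/12$ by (7). Let $T_0=\min\{T,\lfloor K/(24\delta)\rfloor\}$.

Couple this instance with the system having $p=\epsilon=0$. The two agree until the first token appears. In the latter system, no reward is earned, the door never opens, and all visited states are clean. Averaged over keys, the probability of a token in the first $T_0$ rounds is therefore at most $\delta T_0/K\le1/24$.

For some key, the regret in these rounds is thus at least $T_0/24$. If $T>T_0$, then (2) shows that later rounds reduce the expected regret by at most $D=C_0/\delta$. The assumption $n\ge Cm^2$ makes $K$ large compared with $C_0$, so
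$$R\ge c\min\{T,DK\}.\tag{12}$$

If $T\le DK$, then (12) implies (4). Otherwise, averaging (11) and (12) gives (4). ∎

### Step 6: Proof of Theorem 2

Use the sealed version with $W=2$ and $\beta=\lfloor m/k\rfloor$. Choose $\lfloor n/(2k)\rfloor$ disjoint blocks of $k$ data bits. A key is a set of $\beta$ blocks, and it is triggered when each of them has odd parity.

Each trigger depends on at most $m$ bits. A sparse vector has at most $\beta$ odd blocks, and any $\beta$ blocks can be made odd by a sparse vector. The requirements of Step 1 therefore hold with $K=\binom{\lfloor n/(2k)\rfloor}{\beta}$.

Let $\mu$ be the uniform distribution on $\mathcal X$ conditioned on all blocks having the same parity. Given this common parity, the blocks are independent. As in [1], a proper subset of a block is uniform under either parity. Any $2k-1$ factors contain at most one whole block, and that block is uniform after averaging over the common parity. Hence $\mu$ gives coverage of order $2k-1$.

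On the support of $\mu$, every trigger equals the common parity. The side information is therefore the same for all keys. The value of $\epsilon$ used for (10) does not depend on the learner, so we may fix this side information as part of the learner and apply (10).

For coverage of order $2m$, Lemma 4 below with $\epsilon=0$ shows that the side information determines the law of every output. The greedy policy for (2) then has regret at most $D$. ∎

## Appendix B. Proof of Theorem 3

### Step 1: Counting unexplored rounds

**Lemma 1.** *In any sequence $x_1,x_2,\dots$, there are at most $kV$ indices $t$ such that $x_t$ lies in a cell with fewer than $k$ earlier visits.*

*Proof.* For each such $t$, fix a witnessing cell $A_t$. Color these indices in order with $k$ colors, giving $t$ a color not used by any earlier visit to $A_t$.

Within one color class, the matrix $(\mathbf 1\{x_s\in A_t\})_{s,t}$ is triangular with unit diagonal. The indicators of these cells are therefore linearly independent.

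Since $\mathbf 1\{x[j]=0\}=1-\sum_{v\ne0}\mathbf 1\{x[j]=v\}$, every cell indicator is a linear combination of the functions $\prod_{j\in I}\mathbf 1\{x[j]=u_j\}$ with $|I|\le m$ and all $u_j\ne0$. There are at most $V$ such functions, so each color class has at most $V$ elements. ∎

### Step 2: Accuracy of plausible models

A *failure* occurs when a true scope is removed, or when a level-$j$ estimate of output $i$ on a cell of $Z_i$ is completed with $\rho$-error greater than $\epsilon_j$. Let $\tau_0$ be the round of the first failure, or $T$ if there is none. The event $\{t\le\tau_0\}$ is determined before round $t$.

**Lemma 2.** *For any rule of choosing actions, the following hold.*

*(i) A failure occurs with probability at most $1/T$.*

*(ii) There are at most $1+qN+2VJ$ epochs.*

*(iii) If $\tilde P^t$ is a model that is plausible in the epoch of round $t$, then for every output $i$,*
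$$\sum_{t\le\tau_0}\rho_{t,i}^2\le468\,VLJ,\qquad\text{where }\rho_{t,i}=\rho\big(\tilde P^t_i(\cdot\mid x_t),P_i(\cdot\mid x_t)\big).$$

*Proof.* (i) The values of output $i$ on successive visits to a cell of $Z_i$ can be realized as an i.i.d. sequence. By the Chernoff bound and the inequality $\mathrm{kl}(p'\|p)\ge(\sqrt{p'}-\sqrt p)^2$, the mean $\hat p$ of $k$ independent $\mathrm{Ber}(p)$ variables satisfies
$$\Pr\big(|\sqrt{\hat p}-\sqrt p|>\epsilon\big)\le2e^{-k\epsilon^2}.\tag{13}$$
An inaccurate estimate therefore occurs with probability at most $2qJW^{m+1}e^{-L}$.

Consider a duel involving the true scope, held before any inaccurate estimate has been completed. Let $p$ be the conditional mean of $Y$. Put $\lambda=\epsilon_j/\theta$, and note that $\lambda<1/2$ because $\theta>2\epsilon_j$.

If the true scope is $Z^+$, then $p\ge\theta^2(1+\lambda)^2$. Since $1-e^{-\lambda}\ge\lambda/(1+\lambda)$,
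$$\ln\mathbb E\,e^{-\xi+\epsilon_j^2}\le-p(1-e^{-\lambda})+\theta^2\lambda(1+\lambda)\le0.$$
If the true scope is $Z^-$, then $p\le\theta^2(1-\lambda)^2$. Since $e^\lambda-1\le\lambda/(1-\lambda)$,
$$\ln\mathbb E\,e^{\xi+\epsilon_j^2}\le p(e^\lambda-1)-\theta^2\lambda(1-\lambda)\le0.$$

Thus, for each account of a true scope, $\exp(-\text{balance})$ is a supermartingale when stopped at the first inaccurate estimate. It starts at $e^{-L}$, so by Ville's inequality it reaches $1$ with probability at most $e^{-L}$. The total failure probability is at most $3qJW^{m+1}e^{-L}\le1/T$.

(ii) If round $t$ is not $j$-covered, then $x_t$ lies in a cell that had fewer than $k_j$ visits when the epoch began. No visit to this cell during the epoch is $j$-covered, so the cell has fewer than $k_j$ earlier visits within the epoch. By Lemma 1, at most $2k_jV$ rounds are not $j$-covered.

Level $j$ therefore ends at most $2V$ epochs. Removals end at most $qN$ epochs.

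(iii) Fix $i$ and $j$. The $N$ accounts start with total balance $NL$, and each duel lowers this total by exactly $2\epsilon_j^2$. An account is positive before each of its duels and loses at most $1/2+1/4$ in a duel, so it never falls below $-1$. The number of duels is therefore at most $N(L+1)/(2\epsilon_j^2)\le k_jN$.

Suppose that round $t\le\tau_0$ is $j$-covered and has no duel for $(i,j)$. Both the true scope and the model's scope survive, so their estimates are within $4\epsilon_j$ of each other. Hence $\rho_{t,i}\le6\epsilon_j$. It follows that $\rho_{t,i}>6\epsilon_j$ in at most $2k_jV+k_jN\le3k_jV$ rounds $t\le\tau_0$.

Since $\rho_{t,i}\le1$,
$$\rho_{t,i}^2\le36\epsilon_J^2+\sum_{j=1}^J144\,\epsilon_j^2\,\mathbf 1\{\rho_{t,i}>6\epsilon_j\}.$$
Summing over $t\le\tau_0$ gives at most $36+432\,VLJ$. ∎

### Step 3: From model error to Bellman error

Write $\mathsf H^2(P,Q)=\sum_s(\sqrt{P(s)}-\sqrt{Q(s)})^2$ and $P_t=P(\cdot\mid x_t)$.

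**Lemma 3.** *Let $\tau\le T$ be a random time. Suppose that the event $\{t\le\tau\}$, a function $h_t$ with values in $[0,D]$, and a distribution $Q_t$ are all determined before $s_{t+1}$ is drawn. Put $\Delta_t=h_t(s_t)-Q_th_t$. Suppose that, almost surely:*

- *$|\Delta_t|\le1$ for $t\le\tau$;*
- *$\sum_{t\le\tau}\mathsf H^2(Q_t,P_t)\le B$;*
- *the rounds $1,\dots,\tau$ split into at most $F$ intervals on which $h_t$ does not change.*

*Then*
$$\Big|\mathbb E\sum_{t\le\tau}\Delta_t\Big|\le12DB+3DF+6\sqrt{DB\,\mathbb E\tau}.$$

*Proof.* Let $e_t=|(Q_t-P_t)h_t|$ and $v_t=\mathrm{Var}_{P_t}(h_t)$. Let $\mathcal E$ and $\mathcal V$ be their expected sums over $t\le\tau$.

In expectation, $P_th_t$ may be replaced by $h_t(s_{t+1})$. Telescoping on each interval gives $|\mathbb E\sum_{t\le\tau}\Delta_t|\le DF+\mathcal E$.

Apply the identity $Q-P=(\sqrt Q-\sqrt P)^2+2\sqrt P(\sqrt Q-\sqrt P)$ to the centered function $h_t-P_th_t$. By Cauchy–Schwarz,
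$$e_t\le D\,\mathsf H^2(Q_t,P_t)+2\,\mathsf H(Q_t,P_t)\sqrt{v_t},\qquad\text{so}\qquad\mathcal E\le DB+2\sqrt{B\mathcal V}.$$

Next, write
$$v_t=\big[P_th_t^2-h_t(s_t)^2\big]+\big[h_t(s_t)^2-(P_th_t)^2\big].$$
The first bracket telescopes in expectation, and the second is at most $2D(1+e_t)$. Hence $\mathcal V\le D^2F+2D\,\mathbb E\tau+2D\mathcal E$.

Substituting this bound and using the AM–GM inequality gives
$$\mathcal E\le DB+(DB+DF)+3\sqrt{DB\,\mathbb E\tau}+(4DB+\mathcal E/2).$$
Rearranging proves the lemma. ∎

### Step 4: Final regret bound

Let $Q_t$ be the next-state law at $x_t$ in the current model. The quantity $\mathsf H^2$ is subadditive over product distributions and is at most $W\rho^2$ on each factor. By Lemma 2,
$$\sum_{t\le\tau_0}\mathsf H^2(Q_t,P_t)\le B:=468\,qWVLJ.\tag{14}$$
The number of epochs is also at most $B$.

Let $(\tilde g_t,h_t)$ be the current model's solution of (2), and let $\tilde r_t$ be its mean reward at $x_t$. The greedy action gives $\Delta_t=\tilde r_t-\tilde g_t\in[-1,1]$.

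For $t\le\tau_0$, the true model is plausible, so $\tilde g_t\ge g^*-1/T$. Using $|p-p'|\le2|\sqrt p-\sqrt{p'}|$ for the reward components,
$$g^*-r(x_t)\le\frac1T-\Delta_t+\frac2\ell\sum_{i>d}\rho_{t,i}.$$
By Lemma 2 and Cauchy–Schwarz, the last term sums to at most $2\sqrt{BT}$. Rounds after $\tau_0$ contribute at most $1$ in expectation. Lemma 3 now gives
$$\mathrm{Reg}(T)\le C\big(\sqrt{DBT}+DB\big).$$
If $DB\le T$, this proves the theorem. Otherwise $\mathrm{Reg}(T)\le T\le\sqrt{DBT}$. ∎

## Appendix C. Proof of Theorem 4

We may assume $\eta\le1$, since otherwise the claimed bound exceeds $T$. In particular, $\epsilon\le1$.

### Step 1: Length of the sampling phase

Let $\tau$ be the minimum of $\tau_0$ and the length of the sampling phase.

In a navigation round, let $h_t$ be the minimal expected hitting time of the target state in the current model. It takes values in $[0,D]$, and $\Delta_t=1$. In a recording round, let $h_t=0$, so that $\Delta_t=0$. Thus $\sum_{t\le\tau}\Delta_t\ge\tau-M$.

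Lemma 2 holds for any rule of choosing actions. We may therefore apply Lemma 3 with $B$ from (14) and $F=2M+B$:
$$\mathbb E\tau-M\le15DB+6DM+6\sqrt{DB\,\mathbb E\tau}.$$
Hence $\mathbb E\tau\le CD(B+M)$. A failure adds at most $1$ to the expected length. The sampling phase therefore has regret at most
$$CD(B+M)\le CDB+C\,\frac{D^2dW^{m+1}L'}{\eta^2}=CDB+C\eta T.\tag{15}$$

### Step 2: Cell averages determine the model

For a map $f$ from $\mathcal X$ to distributions and a set $Y\subseteq[n]$, write $f_Y=\mathbb E[f(x)\mid x[Y]]$.

**Lemma 4.** *Suppose that every set of at most $2m$ factors of $x$ is jointly uniform. Let $f$ and $\tilde f$ have scopes $Z$ and $\tilde Z$ of size $m$. If $\rho(f_Y,\tilde f_Y)\le\epsilon$ everywhere for both $Y=Z$ and $Y=\tilde Z$, then $\rho(f,\tilde f)\le3\epsilon$ everywhere.*

*Proof.* Let $I=Z\cap\tilde Z$. The factors in $Z\cup\tilde Z$ are independent, so $\tilde f_Z=\tilde f_I$ and $f_{\tilde Z}=f_I$. The hypotheses become
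$$\rho(f,\tilde f_I)\le\epsilon,\qquad\rho(f_I,\tilde f)\le\epsilon.$$
For nonnegative random variables $A,A'$, the triangle inequality in $L^2$ gives
$$\big|\sqrt{\mathbb EA}-\sqrt{\mathbb EA'}\big|\le\big(\mathbb E(\sqrt A-\sqrt{A'})^2\big)^{1/2}.$$
Averaging the first bound given $x[I]$ therefore yields $\rho(f_I,\tilde f_I)\le\epsilon$. The triangle inequality for $\rho$ completes the proof. ∎

Each target is drawn independently of the past, and its recorded outputs have the true conditional law. The $M$ records are therefore i.i.d. If the horizon cuts the phase short, we complete them with fresh draws for the purpose of the analysis.

Each cell has probability at least $W^{-m}$. By the Chernoff bound, it receives at least $4L'/\epsilon^2$ records except with probability $e^{-L'}$. Condition on which records fall in the cell and apply (13). A union bound over cells, outputs, and symbols shows that the true model is consistent, except with probability
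$$NW^m(1+2qW)e^{-L'}\le1/T.$$
When the true model is consistent, its cell averages are within $2\epsilon$ of those of any other consistent model. By Lemma 4, every consistent model is then within $\rho$-distance $6\epsilon$ of the true model, for every output and every $x$.

### Step 3: Regret after committing

Condition on a completed sampling phase for which the true model is consistent. The chosen model has gain at least $g^*-1/T$. In every round, its reward error is at most $12\epsilon$ and its transition error satisfies $\mathsf H^2\le36dW\epsilon^2$.

Argue as in Step 4 of Appendix B. Apply Lemma 3 with $F=1$ and with $36dW\epsilon^2T=36\eta^2T/D$ in place of $B$. The remaining rounds have regret at most
$$1+12\epsilon T+432\eta^2T+3D+36\eta T\le C(D+\eta T).$$
The event that the true model is inconsistent adds at most $1$ in expectation. Adding (15) gives $\mathrm{Reg}(T)\le CDB+C\eta T$, which is the claimed bound. ∎
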